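# The Price of the Min-Norm Solver: Dynamic Regret under Composite-Gradient Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective online learners commonly merge $m$ gradients with the min-norm solver and pass the result to an optimizer. We ask how well any optimizer can do when it sees only the composite gradient, the weights and the loss values. For convex Lipschitz losses with temporal variability $V$, fixed $m\ge2$ and dimension polynomial in $T$, we show that every randomized learner has dynamic regret $\Omega(V^{2/(m+5)}T^{(m+3)/(m+5)})$. Hence no optimizer attains the fixed-weight rate $V^{1/3}T^{2/3}$ with the vanilla or a weakly regularized solver. For constrained, smooth, strongly convex losses and $m\ge4$, we determine the minimax regret to be $\Theta(T^{(m-3)/(m-1)}+V^{2/(m+1)}T^{(m-1)/(m+1)})$. This second result assumes that $V$ is known, that the objectives' gradients differ by $O(1)$, and that their norms may be of order $T^{1/(m-1)}$. Its upper bound allows adversarial weights, so on this class the min-norm solver is as bad as any solver can be.

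## 1 Introduction

Gradient methods for several objectives usually have two modules. A solver forms a convex combination of the gradients, and an optimizer treats that combination as an ordinary gradient. The standard solver chooses the combination of least norm (Fliege and Svaiter, 2000; Désidéri, 2012; Sener and Koltun, 2018).

The paper *Multi-Objective Online Learning* (Anonymous, 2022) studies this design with mirror descent as the optimizer. Its algorithm OMMD-I uses the vanilla solver. OMMD-II penalizes changes of the weights, and its bound $O(V^{1/3}T^{2/3})$ uses a penalty that grows with $T$. A later version (Jiang et al., 2023) shows that mirror descent with the vanilla solver can have linear regret under a static, sequence-wise criterion. Zhou et al. (2022) give related failures for stochastic gradients.

These counterexamples concern particular update rules. They leave open whether momentum, restarts, cutting planes or randomization could replace the penalty. Positive results for smooth unconstrained problems (Fliege et al., 2019; Hu et al., 2026) make this plausible. The oracle lower bounds of Sampaio (2025) embed scalar instances and do not isolate a cost of the solver.

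We show that no optimizer can replace the penalty. The table gives the regret for fixed $m$, known $V\in[0,T]$ and sufficiently large dimension.

| | Convex, Lipschitz ($m\ge2$) | Smooth, strongly convex ($m\ge4$) |
|---|---|---|
| Fixed weights (standard) | $O(\sqrt T+V^{1/3}T^{2/3})$ | $O(1+V)$ |
| Min-norm solver, every learner | $\Omega(T^{\frac{m+1}{m+3}}+V^{\frac2{m+5}}T^{\frac{m+3}{m+5}})$ | $\Omega(T^{\frac{m-3}{m-1}}+V^{\frac2{m+1}}T^{\frac{m-1}{m+1}})$ |
| Every solver, our learners | $O(T^{\frac{2m}{2m+1}}+V^{\frac1{2m+2}}T^{\frac{2m+1}{2m+2}})$ | $O(T^{\frac{m-3}{m-1}}+V^{\frac2{m+1}}T^{\frac{m-1}{m+1}})$ |

The last column permits constraints and a large gradient component shared by all objectives, and its upper bounds omit the first round. In both columns, the lower bound approaches linear growth as $m$ increases, even for losses that never change.

Our construction makes the solver give weight zero to every objective that would reveal the Pareto set. The learner must then follow a long corridor. Forced path following goes back to Hirsch et al. (1989), whose fixed-point bound was recently applied to decision-dependent losses by Anagnostides et al. (2026). Our task is different: we must hide an entire Pareto set, and the weights come from a prescribed solver.

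We borrow nested oscillations from Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton, 2012), maxima of linear functions from Nemirovski and Yudin (1983), and gated random directions from Carmon et al. (2020). Our algorithms use fixed points in the manner of deterministic calibration (Kakade and Foster, 2008).

## 2 Preliminaries

### 2.1 Multi-Objective Dynamic Regret

Let $\mathcal X\subset\mathbb R^n$ be convex and compact, with Euclidean diameter at most $D$ and projection $\Pi$. In round $t$ the learner chooses $x_t\in\mathcal X$ and incurs $F_t=(f_t^1,\dots,f_t^m)$. Its dynamic regret is $R(T)=\sum_t\mathrm{PSG}_t(x_t)$, where the Pareto suboptimality gap is

$$\mathrm{PSG}_t(x)=\max_{x'\in\mathcal X}\min_i\big(f_t^i(x)-f_t^i(x')\big)=\min_{\lambda\in\Delta_m}\Big(\lambda^\top F_t(x)-\min_{\mathcal X}\lambda^\top F_t\Big).\tag{1}$$

Here $\Delta_m$ is the probability simplex, and the second equality is the minimax theorem. We write $d=m-1$. Constants may depend on $m$ but never on $n$, $T$ or $V$.

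### 2.2 Loss Classes

**Assumption 1 (Lipschitz losses and variability).** Each $f_t^i$ is convex and comes with a selection $\nabla f_t^i$ of subgradients of norm at most $G$. For each $i$, $\sum_{t<T}\sup_{\mathcal X}|f_t^i-f_{t+1}^i|\le V$, where $V\in[0,T]$ is known.

**Assumption 2 (Curvature).** Each $f_t^i$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$, and $\|\nabla f_t^i-\nabla f_t^k\|\le H$ there for all $i,k$.

Under Assumption 1, restarted gradient descent with fixed weights has regret $O(\sqrt T+V^{1/3}T^{2/3})$ for fixed $G,D$ (Besbes et al., 2015). Under Assumption 2, a projected gradient step of size $1/L$ contracts the scalar gap by $1-\mu/L$ and leaves it at most $LD^2/2$. Fixed weights then give regret $GD+O(1+V)$.

## 3 Online Learning with Composite Feedback

Along with $x_t$, the learner chooses an anchor $\bar\lambda_t\in\Delta_m$ and a penalty $\alpha_t\in[0,\alpha]$. The **$\alpha$-min-norm solver** computes

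$$\lambda_t\in\arg\min_{\lambda\in\Delta_m}\|\nabla F_t(x_t)\lambda\|^2+\alpha_t\|\lambda-\bar\lambda_t\|_1,\qquad g_t=\nabla F_t(x_t)\lambda_t.\tag{2}$$

The learner observes $(g_t,\lambda_t,F_t(x_t))$, but not the individual gradients. It may use randomness and unlimited computation. OMMD-I has $\alpha=0$, and OMMD-II has $\bar\lambda_t=\lambda_{t-1}$.

**Theorem 1.** For every $m\ge2$ there is $c>0$ with the following property. Let $T\ge1$, $V\in[0,T]$ and $\alpha\le c$, and let $\mathcal X$ be the unit ball in a suitable dimension polynomial in $T$. For every learner there is a fixed loss sequence, bounded by $1$ and satisfying Assumption 1 with $G=1$, such that

$$\mathbb E R(T)\ge c\Big(T^{\frac{m+1}{m+3}}+V^{\frac2{m+5}}T^{\frac{m+3}{m+5}}\Big).$$

**Theorem 2.** For every $m\ge2$ there are $c,C>0$ with the following property. Let $T\ge1$, $V\in[0,T]$ and $\alpha\ge0$, and let $\mathcal X$ be a half-ball of radius $3$ in a suitable dimension polynomial in $T$. For every learner there is a fixed loss sequence satisfying Assumptions 1 and 2, with $\mu=1/2$, $L=H=2$ and $G=C(1+\alpha)T^{1/(m-1)}$, such that

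$$\mathbb E R(T)\ge c\Big(T^{\frac{m-3}{m-1}}+V^{\frac2{m+1}}T^{\frac{m-1}{m+1}}\Big).$$

**Remark.** For two objectives, Theorem 1 already gives $T^{3/5}+V^{2/7}T^{5/7}$. Some restriction on $\alpha$ is necessary there. The first term of (2) is $2G^2$-Lipschitz in $\ell_1$, so $\alpha_t>2G^2$ forces $\lambda_t=\bar\lambda_t$ and lets the learner fix the weights.

## 4 The Hard Instance

### 4.1 The Construction

Let $a=1/(20m)$. We choose small constants $\gamma$, $\tau=a\gamma/12$ and $\epsilon$ in this order, depending only on $m$. The scale $w$ is the reciprocal of a sufficiently large integer. Write $x=(p,y,z)$, where $p\in\mathbb R^d$, $y$ is high-dimensional and $z\in\mathbb R$. Cases I and II give Theorems 1 and 2 respectively.

| | $\mathcal X$ | $\bar y$ | $\bar z$ | $K$ | $h(r)$ |
|---|---|---|---|---|---|
| Case I | ball of radius 3 | $y$ | $\lvert z\rvert/w^2$ | $w^{-4}$ | $\int_0^r\min\{s,2\}\,ds$ |
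| Case II | its half $z\ge0$ | $y/w$ | $z/w$ | $1$ | $r^2/2$ |

Put $\xi=(p/w,\bar y)$. Fix a smooth step $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $0\le S'\le2$. Let $b(r)=\int_0^rS(2-s)\,ds$.

**Cells and keys.** Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. A *cell* is a point $j\in\mathbb Z^d$ with $\|j\|_\infty\le3/w$. It is *near* $p$ if $\phi_j(p):=\phi(p/w-j)>0$. At most $2^d$ cells are near any point.

Divide time into blocks of $N$ rounds. Each block has a *secret key* $v_0$ and, for each cell $j$, *cell keys* $v_{j1},\dots,v_{jK}$. Every key is an independent uniform unit vector in its own group of $n_0$ coordinates of $y$, so the keys are orthonormal. Put $u_j=K^{-1/2}\sum_kv_{jk}$. Formulas use the current block's keys unless stated otherwise.

**The corridor.** Let $\chi(r)=a\big(4+3\cos\frac{\pi r}{4w}\big)$ and

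$$\Theta_k=\frac{12m}{a}\big(p_k-\chi(p_{k-1})\big)\quad(2\le k\le d),\qquad\Theta_m=-\sum_{k=2}^d\Theta_k.$$

The corridor is the set where the following function is positive:

$$\psi=S\Big(7-\frac{p_1}a\Big)\cdot\prod_{i=2}^mS(3-\Theta_i)\cdot S\bigg(S\Big(2-\frac{p_1}a\Big)+\sum_j\phi_j(p)\,S\Big(\frac{\langle u_j,\bar y\rangle}\tau-1\Big)\bigg).$$

We call the last factor the *gate*. Once $p_1\ge2a$, the gate vanishes unless $\bar y$ is correlated with $u_j$ for a nearby cell.

**The objectives.** Define

$$\theta_1=1-2\psi,\quad\beta_1=S(2-8\psi),\qquad\theta_i=S(\Theta_i),\quad\beta_i=S(\Theta_i-1)+\mathbf 1_{i=m}S(8\psi-6)\quad(i\ge2),$$

$$B_i=\theta_i\,b(\bar z)+\mathbf 1_{i=1}\big(\bar z-b(\bar z)\big)-\tfrac1{40}\,\beta_i\,S(1-\bar z)\sin\langle v_0,\bar y\rangle.$$

The slopes $\theta_i$ steer the solver, and the $\beta_i$ place the secret key in objectives that it ignores. The first objective also pulls $\bar y$ toward nearby cell keys through

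$$\Psi=\begin{cases}\max\Big\{0,\ \max_v\big[\gamma(2\phi_v(p)-1)-\sqrt K\langle v,\bar y\rangle\big]\Big\}&\text{in Case I},\\[4pt]-\gamma\sum_j\phi_j(p)\sin\langle u_j,\bar y\rangle&\text{in Case II}.\end{cases}$$

In Case I, $v$ ranges over the cell keys of **all** blocks. We set $\phi_v=\phi_j$ for a current key of cell $j$, and $\phi_v=0$ otherwise. Keeping the other blocks' keys in the maximum makes the variability small. With $p_m:=0$, the losses are

$$f^i(x)=\tfrac12\|p\|^2-p_i+A|z|+w^2\Big[\tfrac12\|\bar y\|^2+h(\bar z)+\epsilon B_i+\mathbf 1_{i=1}\Psi\Big].\tag{3}$$

Take $A=1+4(201+\alpha)/\epsilon$ in Case I and $A=1+4(201+\alpha)/(\epsilon w)$ in Case II. Subgradients use the right derivative at $z=0$ and the first maximizing piece of $\Psi$ in a fixed order.

### 4.2 Analysis

Let $x^*(\lambda)$ minimize $\lambda^\top F$ over the whole space in Case I, and over $\{z\ge0\}$ in Case II. Let $\xi^*(\lambda)$ be its rescaled coordinates.

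**Lemma 1.** The losses are convex. In Case II they satisfy Assumption 2 with $\mu=1/2$ and $L=H=2$. A change of block changes each loss by at most $w^2$. Moreover, $x^*(\lambda)$ has $z=0$, and

$$\lambda^\top F(x)-\lambda^\top F(x^*(\lambda))\ge\tfrac14w^2\|\xi-\xi^*(\lambda)\|^2.$$

**Lemma 2.** At every $x\in\mathcal X$, problem (2) has a unique solution $\lambda$. If $\psi=0$, then $\lambda^1=0$. If $\beta_i>0$ and $\bar z<1$, then $\lambda^i=0$.

**Lemma 3.** Every $x^*(\lambda)$ belongs to $\mathcal X$ and satisfies at least one of the following:

(a) $\langle v_0,\bar y\rangle\ge\epsilon a/160$;

(b) $\psi>1/8$ and $p_1>6a$.

**Lemma 4.** Consider a sequence of corridor points whose successive $p$-components are at $\ell_\infty$-distance less than $2w$. If it starts with $p_1\le3a$ and ends with $p_1\ge5a$, it has at least $(a/4w)^d$ steps.

**Lemma 5.** There is $c_0>0$ such that the following holds if $N\le c_0Kw^{-d}$ and $n_0$ is a sufficiently large polynomial in $T/w$. With probability at least $1/2$, every round satisfies $|\langle v_0,\bar y_t\rangle|\le\tau w^2/2$, and either $\psi(x_t)=0$ or $p_{t,1}<5a$.

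By Lemma 3, a good decision must either use the secret key or lie at the far end of the corridor. Lemma 5 excludes both.

## 5 Learning with an Arbitrary Solver

### 5.1 The Algorithm

Now let $\lambda_t$ be arbitrary, even chosen adversarially after $x_t$. The learner keeps an estimate of the minimizer of each scalarization. It looks for weights that agree with those previously returned near the corresponding estimate.

Identify $\Delta_m$ with its first $d$ coordinates. We use the closed dyadic subcubes $Q$ of $[0,1]^d$ that meet $\Delta_m$. Let $\kappa=\max\{D,dH/\mu\}$, and let $|Q|$ be $\kappa$ times the side length of $Q$.

**Algorithm 1** (block length $N$, update budget $J$, step size $\eta=1/(1000L)$).

Play any point in round 1, and divide the remaining rounds into blocks. At the start of a block, retain only the preceding round's triple $(x_s,\lambda_s,g_s)$. Create one leaf $Q=[0,1]^d$ with any $c_Q\in\mathcal X$. In each round, repeat the following until a point is played, and then store the new triple.

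1. Find $\lambda$ and $\hat x\in\operatorname{conv}\{c_Q:Q\ni\lambda\text{ is a leaf}\}$ such that $\lambda=\sum_s\omega_s\lambda_s$, where $\omega$ is a distribution on the stored points nearest to $\hat x$. Let $r$ be their distance from $\hat x$, and set
$$\bar g=\sum_s\omega_sg_s,\quad x'=\Pi(\hat x-\eta\bar g),\quad e=\|\hat x-x'\|,\quad\rho=\max\{e,r/10\}.$$
2. If $\rho\le1/N$, play $x'$.
3. Otherwise, if a leaf $Q\ni\lambda$ has $|Q|>\rho/4$, replace it by its children and give each the point $\hat x$.
4. Otherwise, if $e<\rho$, play $x'$.
5. Otherwise, choose a leaf $Q\ni\lambda$ with $\langle\hat x-x',c_Q-\hat x\rangle\ge0$. If it has been updated $J$ times, play $x'$. If not, update $c_Q\leftarrow\Pi\big(c_Q-(\hat x-x')/2\big)$.

Step 1 has a solution by Kakutani's theorem, because the correspondence

$$(\lambda,x)\mapsto\operatorname{conv}\{\lambda_s:x_s\text{ is nearest to }x\}\times\operatorname{conv}\{c_Q:Q\ni\lambda\}$$

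on $\Delta_m\times\mathcal X$ has a closed graph and nonempty convex values. Each round terminates, since only finitely many splits and updates are possible. We make no claim of computational efficiency.

### 5.2 Analysis

**Theorem 3.** Let $m\ge4$, and suppose Assumptions 1 and 2 hold. With suitable $N$ and $J$, Algorithm 1 satisfies, for every solver,

$$R(T)\le GD+C\Big(T^{\frac{m-3}{m-1}}+V^{\frac2{m+1}}T^{\frac{m-1}{m+1}}\Big),$$

where $C$ depends only on $m,\mu,L,H,D$.

For $m\ge4$ we have $T^{1/(m-1)}\le T^{(m-3)/(m-1)}$, so Theorems 2 and 3 match.

**Corollary 1.** Fix $m\ge4$ and $\alpha\ge0$. On the class of losses in Theorem 2, the minimax regret is $\Theta\big(T^{\frac{m-3}{m-1}}+V^{\frac2{m+1}}T^{\frac{m-1}{m+1}}\big)$, both for the $\alpha$-min-norm solver and for adversarial weights.

For Lipschitz losses, a simpler variant shows that the minimax exponent of $T$ is $1-\Theta(1/m)$. It does not match Theorem 1 exactly.

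**Proposition 1.** Under Assumption 1, with $m,G,D$ fixed, there is a learner with $R(T)=O\big(T^{\frac{2m}{2m+1}}+V^{\frac1{2m+2}}T^{\frac{2m+1}{2m+2}}\big)$ for every solver.

## 6 Conclusions

In high dimension, with kinks or constraints, the min-norm solver discards information that the optimizer cannot recover cheaply. Attaining the single-objective rate requires changing the solver or reading the individual gradients. We have not determined the exact exponent for Lipschitz losses. For smooth strongly convex losses, the exact rate remains open when $m\in\{2,3\}$ or when $G$ is independent of $T$.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Take derivatives in $(\xi,\bar z)$, with $\bar z\ge0$. Choose $\gamma<a2^{-d-2}$ small enough that:

- each smooth piece of $\Psi$ has Hessian and $(p/w)$-gradient of norm at most $1/4$;
- in Case II, the full gradient of $\Psi$ has norm at most $1/4$;
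- a change of block changes $\Psi$ by at most $1/2$.

The last requirement can be met in Case I because only the offsets $\gamma(2\phi_v-1)$ change.

The first two derivatives of $\Theta_i$ and $\phi_j$ are bounded uniformly in $w$. The $u_j$ are unit vectors, and only $2^d$ cells contribute at any point. Hence the first two derivatives of $\psi$ and $B_i$ are bounded by constants, as are the key-dependent terms of $B_i$. Choose $\epsilon$ so that $\epsilon B_i$ has gradient and Hessian of norm at most $\tau$ and changes by at most $1/2$ between blocks. This gives the variability claim.

In Case II, the Hessian of $f^i$ in $x$ lies between $I/2$ and $3I/2$. Gradient differences have norm at most $\sqrt2+O(w)\le2$.

In Case I, replace $\Psi$ by one of its pieces. The resulting function is $C^1$ in $(\xi,\bar z)$ and has a positive definite Hessian on $\bar z<2$. On $\bar z>2$ it is a convex function of $\xi$ plus an affine function of $\bar z$. It is therefore convex, and so is the maximum over pieces. It is also increasing in $\bar z$, because $A\ge2$. Substituting $\bar z=|z|/w^2$ thus preserves convexity, and our selections are subgradients.

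In both cases, setting $z=0$ does not increase any loss. On $z=0$, each $f^i/w^2$ is $\frac12$-strongly convex in $\xi$. The last claim follows. ∎

### A.2 Proof of Lemma 2

For $i\le d$, the $p$-component of $\nabla f^i-\nabla f^m$ is within $O(w)$ of minus the $i$-th basis vector. These vectors are independent for small $w$, so (2) is strictly convex on $\Delta_m$.

Suppose that $\partial_{\bar z}B_i\ge\partial_{\bar z}B_k+1/4$. The $z$-components of all gradients have the same sign and magnitude at least $A-1$. The magnitude for $i$ exceeds that for $k$ by at least $\epsilon/4$ in Case I and $\epsilon w/4$ in Case II. The remaining part of each gradient has norm at most $10$. Every convex combination $g$ of the gradients therefore satisfies

$$\langle g,\nabla f^i-\nabla f^k\rangle\ge(201+\alpha)-200>\alpha.$$

Moving weight $s$ from $i$ to $k$ changes (2) by at most $-2s\langle g,\nabla f^i-\nabla f^k\rangle+2\alpha s+O(s^2)$, which is negative for small $s$. Hence $\lambda^i=0$.

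It remains to find such a gap in each case. The sine term contributes at most $1/10$ in absolute value to each $\partial_{\bar z}B_i$. Since $\sum_{k\ge2}\Theta_k=0$, some $k\ge2$ has $\theta_k=0$. If $\psi=0$, then $\partial_{\bar z}B_1\ge9/10$ and $\partial_{\bar z}B_k\le1/10$, so $\lambda^1=0$.

If $\bar z<1$, then $|\partial_{\bar z}B_i-\theta_i|\le1/10$ for all $i$. When $\beta_i>0$, one of the following holds:

- $i=1$ and $\psi<1/4$, so $\theta_1>\theta_k+1/2$;
- $i\ge2$ and $\Theta_i>1$, so $\theta_i=\theta_k+1$;
- $i=m$ and $\psi>3/4$, so $\theta_m>\theta_1+1/2$.

Each gives the required gap. ∎

### A.3 Proof of Lemma 3

All quantities are evaluated at $x^*(\lambda)$. Stationarity in $p$ gives $\|p-(\lambda^1,\dots,\lambda^d)\|\le w\le a/10$. Stationarity in $\bar y$ gives

$$\bar y=-\lambda^1q+\delta_0v_0+\sum_{j\text{ near }p}\delta_ju_j,\qquad|\delta_0|,|\delta_j|\le\tau,$$

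where $q$ is a convex combination of the $\bar y$-gradients of the active pieces of $\Psi$. Fix a cell $j_0$ with $\phi_{j_0}(p)=1$. We first show that

$$\|\bar y\|\le1,\qquad\text{and}\qquad\lambda^1\ge a/2\ \Longrightarrow\ \langle u_{j_0},\bar y\rangle\ge2\tau.\tag{4}$$

In Case II, $-q=\gamma\sum_j\phi_j\cos\langle u_j,\bar y\rangle\,u_j$. Thus $\|\bar y\|\le1$ and the cosines are at least $1/2$. If $\lambda^1\ge a/2$, then $\langle u_{j_0},\bar y\rangle\ge a\gamma/4-\tau=2\tau$.

In Case I, $-q=\sqrt K\sum_v\pi_vv$. Here $\pi\ge0$ is supported on active keys, and any remaining mass $1-\sum_v\pi_v$ belongs to the zero piece.

A key with $\phi_v(p)=0$ has $\langle v,\bar y\rangle\ge0$. Its piece is negative, so $\pi_v=0$. A key of a nearby cell $j$ satisfies

$$\sqrt K\langle v,\bar y\rangle=\lambda^1K\pi_v+\delta_j.$$

If $\pi_v>0$, its piece is nonnegative, so this quantity is at most $\gamma$. Consequently every nearby key has $|\sqrt K\langle v,\bar y\rangle|\le\gamma$ and $\lambda^1K\pi_v\le2\gamma$. It follows that $\|\bar y\|^2\le2^d\gamma^2+\tau^2\le1$.

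If $\lambda^1\ge a/2$, then $\sum_v\pi_v\le2^{d+2}\gamma/a<1$. The zero piece is then active, so $\Psi=0$. Every key of $j_0$ therefore has $\sqrt K\langle v,\bar y\rangle\ge\gamma$, whence $\langle u_{j_0},\bar y\rangle\ge\gamma$. This proves (4).

By (4), $x^*(\lambda)\in\mathcal X$. The gate equals $1$, since either $p_1\le a$ or $\lambda^1\ge a/2$.

Stationarity along $v_0$ shows that $s=\langle v_0,\bar y\rangle$ satisfies $s=\frac\epsilon{40}\cos s\sum_i\lambda^i\beta_i$. Thus (a) holds whenever some $i$ has $\lambda^i\ge a/2$ and $\beta_i\ge1$.

If $p_1\ge7a$, take $i=1$. If $\Theta_i\ge2$ for some $2\le i\le d$, take that $i$, noting that $p_i\ge a$. In the remaining case, $\lambda^k\le8a$ for all $k\le d$, so $\lambda^m\ge1/2$. We can then take $i=m$ if $\Theta_m\ge2$ or $\psi\ge7/8$.

Otherwise $\psi=S(7-p_1/a)<7/8$, so $p_1>6a$. If $\psi\le1/8$, take $i=1$. If not, (b) holds. ∎

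### A.4 Proof of Lemma 4

In the corridor, the $\Theta_i$ are below $3$ and sum to zero. Hence $|p_k-\chi(p_{k-1})|\le a/4$ for $2\le k\le d$. A *$k$-crossing* is a consecutive subsequence with $p_k\le3a$ at one end and $p_k\ge5a$ at the other.

Consider a $(k-1)$-crossing, oriented upward. For each integer $\ell$ with $[4w\ell-w,4w\ell+w]\subset[3a,5a]$, mark its first point with $p_{k-1}\ge4w\ell-w$. That point has $p_{k-1}<4w\ell+w$, so the marks are distinct and occur in order. Since $3\cos(\pi/4)>2$, the marked point has $p_k\ge5a$ for even $\ell$ and $p_k\le3a$ for odd $\ell$.

This gives at least $a/(2w)-5/2\ge a/(4w)$ $k$-crossings with disjoint steps. A $d$-crossing has at least $a/w$ steps, and the whole sequence is a $1$-crossing. Induction finishes the proof. ∎

### A.5 Proof of Lemma 5

**Unexposed keys.** The losses depend on keys only through the numbers $\langle v,y\rangle$. By the chain rule, $\nabla f^i=q^i+\sum_vc_v^iv$, where the $y$-component of $q^i$ is a multiple of $y$. Both $q^i$ and $c_v^i$ are determined by $x$ and those numbers. By orthonormality, so is the Gram matrix of the gradients. Together with the learner's choices, it determines $\lambda_t$. Say that $v$ is *exposed* in round $t$ if $\sum_i\lambda_t^ic_v^i\ne0$.

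Fix $v$, and condition on the other keys and the learner's randomness. Before $v$ is first exposed, the feedback depends on it only through adaptive linear measurements. Orthonormalize the measurement vectors up to and including the round of first exposure, and pad the list to $e_1,\dots,e_T$.

Each $e_k$ is determined by $\langle v,e_1\rangle,\dots,\langle v,e_{k-1}\rangle$. By rotational invariance, $(\langle v,e_k\rangle)_{k\le T}$ has the law of the first $T$ coordinates of $v$. Its expected squared norm is $T/n_0$. Since $\|\bar y_t\|\le3/w$, Markov's inequality and a union bound over keys give, with probability at least $1/2$,

$$|\langle v,\bar y_t\rangle|\le\tau w^2/2\quad\text{for all }t\text{ and all }v\text{ not exposed before round }t.\tag{5}$$

Assume (5). By Lemma 2, secret keys are never exposed, which proves the first claim.

**Exposing cell keys.** If $\psi(x_t)=0$, then $\lambda_t^1=0$ and the other objectives are locally independent of the cell keys. So no cell key is exposed.

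A newly exposed cell key must also belong to a current cell near $p_t$. This is immediate for the gate and for $\Psi$ in Case II. In Case I, (5) makes the piece of an unexposed key with $\phi_v(p_t)=0$ negative. In particular, each block starts with all its keys unexposed.

Call a cell *open* once more than $\tau^2K/36$ of its keys have been exposed in earlier rounds. If $j$ is not open, then $\langle u_j,\bar y_t\rangle\le\tau$. Indeed, its unexposed keys contribute at most $\tau/2$ by (5). Its exposed keys contribute at most $3\cdot\tau/6$ in Case I, and there are none in Case II.

A cell that is not open therefore contributes neither to the gate nor to its gradient. Its keys can be exposed only through $\Psi$, which exposes at most $2^d$ keys per round. Hence at most $36\cdot2^dN/(\tau^2K)$ cells open in a block. For small $c_0$, this is less than $(a/4w)^d$.

**Following the corridor.** Suppose $\psi(x_t)>0$ and $p_{t,1}\ge2a$. Some open cell $j$ is then near $p_t$. Let $s<t$ be the first round that exposed a key of $j$. Then $\psi(x_s)>0$ and $\|p_s-p_t\|_\infty<2w$.

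Repeat from $s$ until reaching a point with $p_1<2a$. No cell is used twice, because $j$ is not open in any round up to $s$. The resulting sequence has fewer than $(a/4w)^d$ steps, so Lemma 4 gives $p_{t,1}<5a$. ∎

### A.6 Proof of Theorems 1 and 2

On the event of Lemma 5, we have $\|\xi_t-\xi^*(\lambda)\|\ge c_1$ for all $t$ and $\lambda$, with a constant $c_1>0$. In case (a) of Lemma 3, compare the $v_0$-coordinates. In case (b), either the values of $\psi$ differ by at least $1/8$ or those of $p_1/w$ differ by at least $a/w$. Both functions are $O(1)$-Lipschitz in $\xi$.

Lemma 1 and (1) now give $\mathbb ER(T)\ge c_1^2Tw^2/8$. By averaging, this holds for some fixed choice of keys.

Let $\ell=m+3$ in Case I and $\ell=m-1$ in Case II, so that $Kw^{-d}=w^{-\ell}$. For a large constant $C'$, choose

$$N=\min\big\{T,\lceil(T/V)^{\ell/(\ell+2)}\rceil\big\},\qquad1/w=\lceil C'N^{1/\ell}\rceil,$$

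with $N=T$ if $V=0$. Lemma 5 applies, and the dimension is polynomial in $T$. The variability is zero if $N=T$, and otherwise is at most $Tw^2/N\le V$. Finally,

$$Tw^2=\Omega\big(T^{1-2/\ell}+V^{2/(\ell+2)}T^{\ell/(\ell+2)}\big).$$

In Case II the gradients have norm $O(A)=O((1+\alpha)T^{1/d})$, which proves Theorem 2.

In Case I, build the instance with $\alpha=1$. Values and gradients are bounded by constants. Replace $f^i(x)$ by $f^i(3x)/C''$ for a large constant $C''$. This scales all gradients equally, so Lemma 2 remains valid for penalties up to $(3/C'')^2$. Theorem 1 follows. ∎

### A.7 Proof of Theorem 3

Fix a block, and let $F$ be the loss of the round preceding it. Let $U$ be the largest value of $|f_t^i-f^i|$ over the block, the objectives and $\mathcal X$. The values $U$ sum to at most $mV$ over blocks. Put $\sigma=\max\{1/N,\sqrt{U/L}\}$ and $\bar\rho=\max\{\rho,\sigma\}$.

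Let $x^*(\lambda)$ now minimize $\lambda^\top F$ on $\mathcal X$. Strong convexity and the optimality conditions give $\|x^*(\lambda)-x^*(\lambda')\|\le\kappa\|\lambda-\lambda'\|_\infty$. For each $Q$, fix a value $x_Q^*$ of this map on $Q\cap\Delta_m$, and write $E_Q=\|c_Q-x_Q^*\|$.

**One step.** We treat $\bar g$ as an inexact gradient, as in Devolder et al. (2014). In Step 1, put $x^*=x^*(\lambda)$, $W=\|\hat x-x^*\|$ and $\Gamma=\lambda^\top(F(x')-F(x^*))\ge0$. Apply smoothness from $x_s$ to $x'$ and strong convexity from $x_s$ to $x^*$. Averaging over $\omega$, and using $\|x^*-x_s\|^2\ge W^2/2-r^2$, gives

$$\Gamma\le\langle\bar g,x'-x^*\rangle+Le^2+\tfrac32Lr^2-\tfrac\mu4W^2+2U.$$

The projection satisfies $\eta\langle\bar g,x'-x^*\rangle\le\langle\hat x-x',\hat x-x^*\rangle-e^2$. Since $Le^2+\frac32Lr^2+2U\le153L\bar\rho^2$,

$$\eta\Gamma+\tfrac{\eta\mu}4W^2\le\langle\hat x-x',\hat x-x^*\rangle-e^2+\tfrac14\bar\rho^2.\tag{6}$$

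The right side is at most $\bar\rho W+\bar\rho^2/4$. Hence $W\le C_1\bar\rho$, with $C_1$ independent of $J$, and

$$\mathrm{PSG}_t(x')\le\Gamma+2U=O(\bar\rho^2).\tag{7}$$

**Accuracy of the leaves.** A child $Q$ is created with $\rho<8|Q|$. Initially, therefore, $E_Q\le W+2|Q|\le C_2\max\{|Q|,\sigma\}$, where $C_2=8C_1+2$. This also holds for the root. Set $J=\lceil C_2^2\rceil$.

In Step 5 we have $e=\rho\ge4|Q|$. If $\rho\ge\sigma$, then (6) and the choice of $Q$ give

$$\langle\hat x-x',c_Q-x_Q^*\rangle\ge\tfrac34e^2-e|Q|\ge\tfrac12e^2.$$

Thus $E_Q\ge e/2$, and an update decreases $E_Q^2$ by at least $e^2/4\ge4|Q|^2$. If $\rho<\sigma$, then $|Q|<\sigma$ and an update moves $c_Q$ by at most $\sigma/2$.

It follows that a leaf with $|Q|\ge\sigma$ never exhausts its budget, and that at all times

$$E_Q\le C_3\max\{|Q|,\sigma\},\qquad C_3=C_2+J.\tag{8}$$

A play in Step 5 therefore has $|Q|<\sigma$ and $\rho\le2C_3\sigma$. By (7), each play in Step 2 or 5 costs $O(\sigma^2)$.

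**Counting the other plays.** Fix $r_0\in[20C_3\sigma,D]$, and consider the plays in Step 4 with $r\in[r_0,2r_0)$. Each has $e<r_0/5$, so their points $\hat x$ are pairwise at least $4r_0/5$ apart. All leaves involved have $|Q|<r_0/20$.

Cover $\Delta_m$ by $O(r_0^{-d})$ subsets $P$ of $\ell_\infty$-diameter at most $r_0/(20\kappa)$. Fix one such $P$ and a point $x_P^*\in x^*(P)$. For a play with $\lambda\in P$, each leaf $Q\ni\lambda$ has $\|x_Q^*-x_P^*\|\le r_0/10$.

If $|Q|\le r_0/(20C_3)$, then (8) puts $c_Q$ within $3r_0/20$ of $x_P^*$. Only $O(1)$ dyadic cubes meet $P$ and satisfy $r_0/(20C_3)<|Q|<r_0/20$. Each holds at most $J+1$ points during the block, all within $O(r_0)$ of $x_P^*$.

Hence all these $\hat x$ lie within $3r_0/20$ of a single polytope with $O(1)$ vertices and diameter $O(r_0)$. Their projections onto it are $r_0/2$-separated. By a volume bound in its affine hull, there are $O(1)$ of them.

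Summing over $P$ and dyadic scales, Step 4 makes $O(r_0^{-d})$ plays with $r\ge r_0$. Its $k$-th largest $r$ is therefore $O(\sigma+k^{-1/d})$. Since $d\ge3$, (7) bounds the regret of the block by

$$O\Big(N\sigma^2+\sum_{k\le N}k^{-2/d}\Big)=O\big(NU+N^{1-2/d}\big).$$

Round 1 costs at most $GD$, so $R(T)\le GD+O(NV+TN^{-2/d})$. Choose $N=\min\{T,\lceil(T/V)^{d/(d+2)}\rceil\}$. ∎

### A.8 Proof of Proposition 1

Use blocks, $F$ and $U$ as above, and let $1/\delta$ be an integer. Triangulate $\Delta_m$ into $O(\delta^{-d})$ simplices of diameter $O(\delta)$, with each vertex in $O(1)$ simplices. Keep a point $c_\nu\in\mathcal X$ at each vertex $\nu$. Perform Step 1 with $\hat x$ equal to the piecewise linear interpolation of these points at $\lambda$. Kakutani's theorem again applies.

If $r>\delta$, play $\hat x$. Otherwise choose a vertex $\nu$ of a simplex containing $\lambda$ with $\langle\bar g,c_\nu-\hat x\rangle\ge0$. Record $\hat x$ at $\nu$, set $c_\nu\leftarrow\Pi(c_\nu-\delta\bar g)$, and repeat. Once a vertex has $\delta^{-2}$ records, play their average for the rest of the block.

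At each update, every $u\in\mathcal X$ satisfies

$$\nu^\top\big(F(\hat x)-F(u)\big)\le\langle\bar g,\hat x-u\rangle+O(\delta+U)\le\langle\bar g,c_\nu-u\rangle+O(\delta+U).$$

Telescoping $\|c_\nu-u\|^2$ bounds the average of the last inner product over $\delta^{-2}$ updates by $O(\delta)$. By convexity, the average of the records has gap $O(\delta+U)$.

A block has $O(\delta^{-d-2})$ updates, so its interpolations use $O(\delta^{-d-2})$ distinct image simplices. Each contains $O(\delta^{-d})$ points that are $\delta$-separated. Thus $O(\delta^{-2m})$ rounds precede the switch to the average.

With $N=\delta^{-2m-1}$, the total regret is $O(\delta^{-2m}+T\delta+V\delta^{-2m-1})$. Take $1/\delta=\lfloor\min\{T^{1/(2m+1)},(T/V)^{1/(2m+2)}\}\rfloor$. ∎
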